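# A Short Proof of Geometric Convergence for Asynchronous Distributed Matrix Balancing

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short, self-contained proof of a theorem of Mai and Battou: a relaxed asynchronous version of Osborne's iteration balances an irreducible nonnegative matrix at a geometric rate, provided that the step sizes lie in $(0,1)$ and that the delays and the gaps between updates are bounded. The proof neither linearizes the iteration nor invokes a consensus theorem. It rests on one observation. In a balanced irreducible matrix, the edges that weigh at least as much as their reverses form a strongly connected graph, and along these edges the nonlinear update obeys a global linear lower bound. The theorem follows, with its original constants, from a sharper estimate whose rate does not depend on the starting point.**

## I. Introduction

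A nonnegative square matrix is *balanced* if its $i$-th row and $i$-th column have the same sum for every $i$. Balancing a matrix by a diagonal similarity is a standard step before computing eigenvalues, and it is also used to reconcile economic data and to allocate resources against epidemics [1]–[3].

This paper concerns the distributed method of Mai and Battou [1], in which each node moves part of the way toward the value that would balance its own row and column, using outdated data. Their main theorem gives an explicit geometric rate under bounded asynchronism. Its proof uses the Mean Value Theorem to write the error as a consensus iteration whose weights depend on the trajectory. It bounds these weights below by compactness and applies the rate theorem of Nedić and Ozdaglar [4]. A second pass, with a new reference solution, then yields the stated constants.

*Our Contributions:* Under the assumptions of [1], restated below as Assumptions 1 and 2, we obtain the following.

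(i) We prove [1, Theorem 1] in one pass and without using any cited result. A single elementary lemma replaces the linearization, the compactness bound on the weights and the second pass. The delays are then handled by following one path in the graph.

(ii) The same argument gives a rate determined by the matrix, the step sizes and the bounds on asynchronism. The rate in [1] also depends on a box containing the whole trajectory.

Section II discusses earlier work, and Section III sets up the problem. Section IV contains the algorithm, the theorem and its proof. Section V compares the two rates on an example.

## II. Related Work

The iteration originates with Osborne [2]. Running time bounds for its cyclic, greedy and randomized versions appear in [5]–[7]; they concern exact coordinate steps on current data. Balancing is the dual of a convex network flow problem. Asynchronous relaxation for such duals was studied by Bertsekas and El Baz [8], who exploited the monotonicity of the update, and by Tseng, Bertsekas and Tsitsiklis [9]. The update is also an order-preserving homogeneous map in the sense of nonlinear Perron–Frobenius theory [10]. For convergence of such maps without delays, see Lins [11].

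The closest argument to ours is the classical analysis of linear agreement with delays [12, § 7.3], [13]. It tracks the extreme values over a time window and spreads the influence of one node through the graph. The proof of Theorem 1 below adapts this idea, and we take the error variable and the window from [1]. Substituting the classical argument for [4] would shorten the proof in [1], but the linearization, the compactness bound and the second pass would remain. Lemma 2 removes all three, and we have not seen it elsewhere. Lemma 1 is classical [2], [14], and we include its proof.

## III. Preliminaries

### A. Notation and terminology

Let $N\ge2$, $\mathcal V=\{1,\dots,N\}$ and $A=[a_{ij}]\in\mathbb R_+^{N\times N}$. The graph of $A$ has an edge $(i,j)$, directed from $i$ to $j$, whenever $a_{ij}>0$. The neighbors of $i$ form the set $\mathcal N_i=\{l \mid a_{li}+a_{il}>0\}$. Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\operatorname{osc}(\mathbf x)=\max_i x_i-\min_i x_i$. Note that $\operatorname{osc}(\mathbf x)\le\|\mathbf x\|_1$.

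### B. Problem Statement and Convex Reformulation

*Assumption 1:* The diagonal of $A$ is zero and the graph of $A$ is strongly connected.

We seek $\mathbf y\in\mathbb R^N$ such that $[a_{ij}e^{y_i-y_j}]$ is balanced. This says that the gradient of the convex function

$$F(\mathbf y)=\sum_{i,j}a_{ij}e^{y_i-y_j}$$

vanishes at $\mathbf y$. The solutions therefore form the set $Y^*$ of minimizers of $F$. Both $F$ and $Y^*$ are invariant under adding multiples of $\mathbf 1$.

*Lemma 1:* Under Assumption 1, $Y^*$ is nonempty.

*Proof:* It suffices to minimize over the closed set $\{\mathbf y\mid y_1=0,\ F(\mathbf y)\le F(\mathbf 0)\}$. On this set, $y_i-y_j\le\log(F(\mathbf 0)/a_{ij})$ for every edge $(i,j)$. Summing along directed paths to and from node 1 bounds every coordinate, so the set is compact. ■

Fix $\mathbf y^\dagger\in Y^*$ and let $B=[b_{ij}]$ with $b_{ij}=a_{ij}e^{y_i^\dagger-y_j^\dagger}$. This matrix is balanced and has the same graph as $A$. Define

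$$d_i=\sum_k b_{ki}=\sum_j b_{ij},\qquad \theta_i=\min_{l\in\mathcal N_i}\frac{b_{li}+b_{il}}{2d_i}>0. \tag{1}$$

## IV. Algorithm and Convergence Analysis

### A. Algorithm Description

Node $i$ has a step size $\alpha_i\in(0,1)$ and a set $\mathcal T_i\subseteq\{0,1,2,\dots\}$ of update times. At time $t$ it sees the vector $\mathbf y^{(i)}(t)$ with entries $y_l(t-\tau_l^{(i)}(t))$. Let

$$g_i(\mathbf y)=\frac12\log\frac{\sum_k a_{ki}e^{y_k}}{\sum_j a_{ij}e^{-y_j}},$$

which involves only the neighbors of $i$. In logarithmic variables, Algorithm 1 of [1] is

$$y_i(t+1)=\begin{cases}(1-\alpha_i)y_i(t)+\alpha_i\,g_i(\mathbf y^{(i)}(t)),&t\in\mathcal T_i,\\ y_i(t),&t\notin\mathcal T_i.\end{cases} \tag{2}$$

We set $\mathbf y(t)=\mathbf y(0)$ for $t<0$; Remark 2 treats other initializations. The assignment of nodes to processors affects (2) only through the update times and delays.

### B. Convergence Analysis

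*Assumption 2:* There are integers $T_0\ge1$ and $T_1\ge0$ such that:

(a) any $T_0$ consecutive time slots contain an element of each $\mathcal T_i$;

(b) every delay $\tau_l^{(i)}(t)$ lies in $\{0,\dots,T_1\}$.

*Theorem 1:* Let Assumptions 1 and 2 hold, and let $T=NT_1+(N-1)T_0$. For any $\mathbf y(0)\in\mathbb R^N$ and $\boldsymbol\alpha\in(0,1)^N$, the sequence generated by (2) is bounded, and there is $\mathbf y^*\in Y^*$ for which the following hold.

(a) With $\rho=\min_i\min\{1-\alpha_i,\ \alpha_i\theta_i\}\in(0,1)$,

$$\|\mathbf y(t)-\mathbf y^*\|_\infty\le(1-\rho^T)^{\lfloor t/T\rfloor}\operatorname{osc}(\mathbf y(0)-\mathbf y^*),\quad\forall t\ge0. \tag{3}$$

(b) Let $\bar Y$ be any closed box containing $\{\mathbf y(t)\}_{t\ge0}$. Put

$$\eta_i=\min_{l\in\mathcal N_i}\ \inf_{\mathbf z\in\bar Y}\Big(\frac{a_{li}e^{z_l}}{\sum_k a_{ki}e^{z_k}}+\frac{a_{il}e^{-z_l}}{\sum_j a_{ij}e^{-z_j}}\Big) \tag{4}$$

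and $\gamma=\min_i\min\{1-\alpha_i,\ \alpha_i\eta_i/2\}$. Then $\gamma\le\rho$, and

$$|y_i(t+1)-y_i^*|\le\Gamma\mu^t,\quad\forall i\in\mathcal V,\ \forall t\ge0, \tag{5}$$

where $\Gamma=2\frac{1+\gamma^{-T}}{1-\gamma^T}\|\mathbf y(0)-\mathbf y^*\|_1$ and $\mu=(1-\gamma^T)^{1/T}$.

Boundedness and (5) constitute [1, Theorem 1]. If $\bar Y$ is bounded, the infimum in (4) is attained and $\gamma>0$. An unbounded box may give $\gamma=0$, in which case (5) asserts nothing.

To prepare for the proof, we center $g_i$ at $\mathbf y^\dagger$:

$$\phi_i(\mathbf u):=g_i(\mathbf y^\dagger+\mathbf u)-y_i^\dagger=\frac12\log\frac{\sum_k b_{ki}e^{u_k}}{\sum_j b_{ij}e^{-u_j}}.$$

This function is nondecreasing in every coordinate, $\phi_i(\mathbf u+c\mathbf 1)=\phi_i(\mathbf u)+c$, and $\phi_i(\mathbf 0)=0$ by (1). Call an edge $(l,i)$ *heavy* if $b_{li}\ge b_{il}$.

*Lemma 2:* Let $B$ be any balanced matrix satisfying Assumption 1. Then:

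(a) the heavy edges form a strongly connected graph on $\mathcal V$;

(b) if $(l,i)$ is heavy and $\mathbf u\ge\mathbf 0$, then $\phi_i(\mathbf u)\ge\theta_iu_l$.

*Proof:* (a) Let $S$ be the set of nodes reachable from a given node along heavy edges, and suppose $S\ne\mathcal V$. Some edge leaves $S$, and each edge that does is strictly lighter than its reverse. So less weight leaves $S$ than enters it. But summing the balance equations over $S$ shows that the two weights are equal.

(b) If $l$ is the only neighbor of $i$, then $\theta_i=1$ and $\phi_i(\mathbf u)=u_l$. Otherwise $\theta:=\theta_i\le\frac12$, because the fractions minimized in (1) sum to 1. Put

$$p=b_{li}/d_i,\qquad q=b_{il}/d_i,\qquad \xi=(1-\theta)u_l,\qquad \zeta=\theta u_l.$$

Then $p\ge q$, $p+q\ge2\theta$ and $\xi\ge\zeta\ge0$. By monotonicity we may take $u_k=0$ for $k\ne l$. The claim then reads $pe^{\xi}+(1-p)e^{-\zeta}\ge qe^{-\xi}+(1-q)e^{\zeta}$. The left side minus the right side equals

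$$(p-q)(\cosh\xi-\cosh\zeta)+(p+q)\sinh\xi-(2-p-q)\sinh\zeta .$$

This is at least $2\theta\sinh\xi-2(1-\theta)\sinh\zeta$, which is nonnegative because $\zeta=\frac{\theta}{1-\theta}\xi$ and $\sinh$ is convex on $[0,\infty)$ with $\sinh 0=0$. ■

*Proof of Theorem 1:* The error $\boldsymbol\varepsilon(t)=\mathbf y(t)-\mathbf y^\dagger$ obeys (2) with $\phi_i$ in place of $g_i$. For $s\ge0$, let $I(s)$ be the smallest interval containing $\varepsilon_i(t)$ for all $i\in\mathcal V$ and $s-T_1\le t\le s$. We show that:

(i) in $T$ steps, the lower end of $I(s)$ moves at least a fraction $\rho^T$ of the way to $\varepsilon_1(s)$;

(ii) so does the upper end, which gives (3);

(iii) the estimate (3) implies (5).

*Step (i):* Fix $s$, write $I(s)=[m,M]$, and let $\mathbf u(t)=\boldsymbol\varepsilon(t)-m\mathbf 1$. This sequence obeys the same recursion as $\boldsymbol\varepsilon$. It is nonnegative on $[s-T_1,s]$, and hence at all later times, since $\phi_i\ge0$ on nonnegative vectors.

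Let $v_i(t)=\rho^{s-t}u_i(t)$. For $t\ge s$ we have $u_i(t+1)\ge(1-\alpha_i)u_i(t)\ge\rho u_i(t)$, so each $v_i$ is nondecreasing from time $s$ on.

Take a heavy edge $(l,i)$ and $t\ge s$. Node $i$ updates at some time $r$ with $t+T_1\le r<t+T_1+T_0$, and it reads node $l$ at some time $r'\in[t,r]$. Lemma 2(b) gives $u_i(r+1)\ge\alpha_i\theta_iu_l(r')\ge\rho u_l(r')$. Therefore

$$v_i(t+T_0+T_1)\ge v_i(r+1)\ge v_l(r')\ge v_l(t).$$

By Lemma 2(a), every node $i$ can be reached from node 1 by at most $N-1$ heavy edges. Since $(N-1)(T_0+T_1)=T-T_1$, we get $v_i(t)\ge v_1(s)=u_1(s)$ for all $t\ge s+T-T_1$. In particular,

$$\varepsilon_i(t)\ge m+\rho^T(\varepsilon_1(s)-m),\qquad s+T-T_1\le t\le s+T. \tag{6}$$

*Step (ii):* The sequence $-\boldsymbol\varepsilon$ obeys the same recursion with $B^{\mathsf T}$ in place of $B$. This matrix is also balanced, satisfies Assumption 1 and has the same $\theta_i$. Step (i) thus shows that $\varepsilon_i(t)\le M$ for all $t\ge s$, and that $\varepsilon_i(t)\le M-\rho^T(M-\varepsilon_1(s))$ on the window in (6). Hence all errors from time $s$ on lie in $I(s)$, which proves boundedness, and

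$$I(s+T)\subseteq(1-\rho^T)\,I(s)+\rho^T\varepsilon_1(s).$$

The nested intervals $I(kT)$ therefore have length at most $(1-\rho^T)^k\operatorname{osc}(\boldsymbol\varepsilon(0))$ and shrink to a point $c$. Put $\mathbf y^*=\mathbf y^\dagger+c\mathbf 1\in Y^*$. Both $\varepsilon_i(t)$ and $c$ lie in $I(\lfloor t/T\rfloor T)$, and $\operatorname{osc}(\boldsymbol\varepsilon(0))=\operatorname{osc}(\mathbf y(0)-\mathbf y^*)$. This proves (3).

*Step (iii):* The closed box $\bar Y$ contains the limit $\mathbf y^*$. At $\mathbf z=\mathbf y^*$, the expression in parentheses in (4) equals $(b_{li}+b_{il})/d_i$. So $\eta_i/2\le\theta_i$ and $\gamma\le\rho$. By (3),

$$|y_i(t+1)-y_i^*|\le(1-\gamma^T)^{\lfloor t/T\rfloor}\|\mathbf y(0)-\mathbf y^*\|_1\le\frac{\|\mathbf y(0)-\mathbf y^*\|_1}{1-\gamma^T}\,\mu^t\le\Gamma\mu^t.\qquad ■$$

As in [1], the guaranteed gain per $T$ steps is exponentially small in $T$, and we do not claim that it is tight.

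*Remark 1:* (Role of Lemma 2) The lemma is needed only to match the constant of [1]. For $\mathbf u\ge\mathbf 0$, the denominator in $\phi_i$ is at most $d_i$, so Jensen's inequality gives $\phi_i(\mathbf u)\ge\sum_k b_{ki}u_k/(2d_i)$. Steps (i) and (ii) can then be run along arbitrary edges. They yield (3) with $\theta_i$ replaced by the smallest positive entry in row or column $i$ of $B$, divided by $2d_i$.

*Remark 2:* (Initialization and Step Sizes) If the buffers are initialized arbitrarily, enlarge $I(0)$ to contain their errors; then (3) holds with the length of $I(0)$ as prefactor. If updating begins at $t=1$, apply (3) to the sequence $\mathbf y(t+1)$, which is all that Step (iii) requires. For time-varying steps $\alpha_i(t)\in[\underline\alpha_i,\bar\alpha_i]\subset(0,1)$, the proof of (3) applies with $\rho=\min_i\min\{1-\bar\alpha_i,\ \underline\alpha_i\theta_i\}$.

## V. Numerical Example

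*Example 1:* Let $\alpha_i=4/5$, $T_0=1$, $T_1=0$ and

$$A=\begin{bmatrix}0&2&0\\1&0&1\\1&0&0\end{bmatrix}.$$

This matrix is already balanced, and its heavy edges form the cycle $1\to2\to3\to1$. Here $(\theta_1,\theta_2,\theta_3)=(\frac14,\frac14,\frac12)$, $\rho=1/5$ and $T=2$. The bound (3) thus shrinks by the factor $24/25$ every two steps, from any starting point.

Now start from $\mathbf y(0)=[0,K,0]^{\mathsf T}$ with $K>0$. Taking $i=1$, $l=3$ and $\mathbf z=\mathbf y(0)$ in (4) gives $\gamma<e^{-K}$. The corresponding factor in (5) therefore exceeds $1-e^{-2K}$, and it tends to 1 as $K$ grows.
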